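# Trading Links for Definitions: The Strength of Proof Schemata for Skolemized and Arithmetical Sequents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof schemata replace the induction rule by links between proofs that share one numeric parameter. We determine which Skolemized and which arithmetical sequents $S(n)$ they prove. We work in first-order logic with equality and successor axioms, where cut formulas and definitions may quantify over numbers but the parameter is never an eigenvariable. Let $\mathsf{EA}_0=I\Delta_0+\exp$, $\mathsf{EA}_1=I\Delta_0+\mathrm{superexp}$, and so on, be the Grzegorczyk fragments of primitive recursive arithmetic ($\mathsf{PRA}$). Schemata with recursive definitions of nesting depth $k\ge1$ and links of growth level $j$ prove $S(n)$ if and only if $\mathsf{EA}_{\max(j,k)}$ proves that every instance of $S(n)$ has an induction-free proof. With primitive recursive definitions, linear links therefore correspond to $I\Delta_0+\mathrm{superexp}$, and the primitive recursive links of the $\mathcal{S}i\mathbf{LK}$-calculus correspond to $\mathsf{PRA}$. For these sequents every such schema can be fused into a single induction without lemmas, and we find the nesting of definitions that this requires. The main tool is a quantitative elimination theorem for nested recursive definitions.

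## 1 Introduction

Schemata of propositional formulas were studied by V. Aravantinos et al. [1], and a schema of first-order proofs was used by M. Baaz et al. [2] to analyse Fürstenberg's proof of the infinitude of primes. C. Dunchev et al. [6] and A. Leitsch et al. [16] developed this into a formalism for induction. A *proof schema* is a finite list of proofs with a common parameter $n$, which call each other through *links*. Each value of $n$ yields an induction-free proof, to which the usual tools of proof analysis apply.

D. Cerna and M. Lettmann [4] introduced the $\mathcal{S}i\mathbf{LK}$-calculus for constructing proof schemata. Its links may call a lemma at any primitive recursive function of $n$, and its proofs are interpreted as a single induction, in the manner of Gentzen's fusion of inductions [9]. Their completeness theorem refers to the so-called $k$-simple fragment of Peano arithmetic. That fragment is defined by a restriction on proofs which mirrors the restriction on schemata, so the theorem does not tell us which statements are provable. It also leaves open whether fast-growing links add theorems, whether the components of a schema can really be fused, and what is lost by having one parameter.

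Later work went to richer formalisms. D. Cerna and A. Lolic [5] reach Peano arithmetic by allowing several parameters, some of which may be quantified. A. Leitsch et al. [15] raise the question whether schemata and primitive recursive arithmetic coincide, and simulate $\mathsf{PRA}$ by schemata with several parameters.

The closest exact results come from weak arithmetic. A. Wilkie and J. Paris [22] proved that a bounded formula $A(x)$ follows pointwise from a provably inductive formula over $\mathsf{PA}^-$ if and only if $I\Delta_0+\exp$ proves $\forall x\,A(x)$. S. Hetzl and T. L. Wong [11] read this as a statement about inductive theorem proving. G. Ostrin and S. Wainer [17] showed that induction up to unquantified variables yields the elementary functions, and E. Spoors [21] extended this to a hierarchy of ramified theories below $\mathsf{PRA}$. These results do not cover recursively defined predicates, which are a basic ingredient of schemata.

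In this work we measure a schema by the nesting depth $k\geq1$ of its definitions and the growth level $j$ of its links. We prove that, for Skolemized and for arithmetical end-sequents, its strength is exactly that of $\mathsf{EA}_{\max(j,k)}$ (Theorem 1). For these sequents we obtain the following answers.

- With primitive recursive definitions, linear links give $I\Delta_0+\mathrm{superexp}$, and primitive recursive links give $\mathsf{PRA}$. The hierarchy between them is strict.
- A schema with primitive recursive definitions and links of level $j\ge1$ can be fused into one induction with definitions of depth $j$. For $j\ge2$, depth $j-1$ does not suffice in general.
- Additional parameters with primitive recursive links prove no new sequent $S(n)$.

As in [15], we allow quantifiers over numbers but never use the parameter as an eigenvariable. The completeness direction needs these quantifiers and equality, and it produces schemata with quantified cuts. The upper bounds hold for all end-sequents and for all restrictions of the calculus.

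The upper bounds rest on Theorem 2, which eliminates definitions of depth $k$ within $\mathsf{EA}_k$. For depth one this is related to the conservativity of compositional truth without induction [13, 7], for which G. Leigh [14] gave a superexponential reduction and M. Fischer [8] a speed-up result. Our argument runs the Ehrenfeucht–Fraïssé strategy for the successor function along a cut-free proof, and can be iterated at the cost of one level per nesting. The completeness proof combines Solovay's shortening of cuts, which we iterate inside the definitions, with the evaluation of Herbrand disjunctions on a cut as in P. Pudlák [19].

Section 2 fixes the calculus and collects the facts we cite. Section 3 formalizes evaluation and states the main theorem. Section 4 eliminates recursive definitions. Section 5 proves the main theorem and its consequences, and Section 6 discusses open problems.

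## 2 Preliminaries

### 2.1 Schematic Language

We use classical first-order logic with equality over a sort $\omega$ of numbers and, optionally, a sort $\iota$ of individuals. Every signature contains a constant of each sort and the numeric symbols $0,s,p,\prec$. The numeral of $\alpha$ is written $\underline\alpha$. The *base theory* $\mathsf B$ consists of the universal closures of
$$s(x)\ne0,\qquad p(s(x))=x,\qquad x=0\vee s(p(x))=x,$$
$$x\prec s(x),\qquad \neg\,x\prec x,\qquad x\prec y\wedge y\prec z\to x\prec z.$$
The order $\prec$ only serves to exclude cycles of $s$. We identify a sequent $\Gamma\vdash\Delta$ with the formula $\bigwedge\Gamma\to\bigvee\Delta$.

Function and predicate symbols may be defined by rewrite rules, which we read as universally closed equations and equivalences. We classify such definitions by the nesting of their recursions.

**Definition 1 (Depth).** A *theory of depth $k$* over a signature $\Sigma$ is a finite sequence of blocks of depth at most $k$. Each block is over $\Sigma$ extended by the symbols of the preceding blocks.

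A *block of depth $0$* over $\Sigma$ is a rule $Z(\bar y)\equiv E$. Here $Z$ is new, $\bar y$ are distinct variables, and $E$ is a term or formula over $\Sigma$ with free variables among $\bar y$.

A *block of depth $k+1$* over $\Sigma$ is given by

- new symbols $X_1,\dots,X_r$ and a new numeric constant $x$;
- a theory $\mathcal D$ of depth $k$ over $\Sigma\cup\{X_1,\dots,X_r,x\}$, called the *body*;
- terms or formulas $G_i(\bar y)$ over $\Sigma$, and $H_i(\bar y)$ over the full signature of $\mathcal D$.

Each $X_i$ and each symbol defined in $\mathcal D$ receives an additional first argument, its *stage*. We insert $x$ in this position throughout $\mathcal D$ and the $H_i$, and then read $x$ as a variable. The block consists of the resulting rules of $\mathcal D$ together with
$$X_i(0,\bar y)\equiv G_i(\bar y),\qquad X_i(s(x),\bar y)\equiv H_i(\bar y).$$

We call theories of depth 1 *primitive recursive*. They permit simultaneous recursion, substitution in the side arguments, and quantifiers in the definitions of predicates.

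**Example 1.** Iterated conjunctions and iterated function symbols have depth 1. The body $Z(0)\equiv X(\underline1)$, $Z(s(y))\equiv X(Z(y))$ gives a block of depth 2 for Ackermann's function:
$$X(0,y)\equiv s(y),\qquad X(s(x),y)\equiv Z(x,y),$$
$$Z(x,0)\equiv X(x,\underline1),\qquad Z(x,s(y))\equiv X(x,Z(x,y)).$$

### 2.2 Links and Proof Schemata

For a finite set $\mathcal E$ of rules, the calculus **LKE** is **LK** with replacement modulo $\mathcal E$ and with initial sequents for equality and $\mathsf B$. It derives exactly the first-order consequences of $\mathsf B+\mathcal E$. We call its proofs *link-free*.

**Definition 2 (Proof Schema [4, 6]).** A *proof schema* over $\mathcal E$ is a finite list of components. The $i$-th component consists of a sequent $S_i(n,\bar y)$, a link-free proof of $S_i(0,\bar y)$, and a proof of $S_i(s(n),\bar y)$. The latter, the *step case*, may have further leaves, called *links*, of the forms
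$$S_i(n,\bar t)\qquad\text{and}\qquad S_l(g,\bar t)\quad(l>i).$$
The terms $\bar t$ are arbitrary, and the *link term* $g$ contains no variable other than $n$. The parameter $n$ is never an eigenvariable. The end-sequent of the schema is $S_1$.

These are the objects built by the $\mathcal{S}i\mathbf{LK}$-calculus with steps from $n$ to $s(n)$. The two kinds of link are its rules $\circlearrowright$ and $\curvearrowright$.

### 2.3 Fragments of Arithmetic

Let $+$ and $\times$ be defined by recursion on the second argument, and let
$$F_0(0)\equiv\underline1,\quad F_0(s(x))\equiv F_0(x)+F_0(x),\qquad F_{i+1}(0)\equiv\underline1,\quad F_{i+1}(s(x))\equiv F_i(F_{i+1}(x)).$$
Thus $F_0$ is exponentiation and $F_1$ is the tower function. We write $F^{(c)}$ for the $c$-th iterate of $F$, and $x\le y$ for $\exists z\,(z+x=y)$.

$\mathsf{PA}^-$ is the finite theory of the non-negative parts of discretely ordered rings, with $s(x)=x+1$. The theory $\mathsf{EA}_m$ adds the equations for $F_0,\dots,F_m$ and induction for the bounded formulas of this language. Its provably total functions form the $(m+3)$-rd Grzegorczyk class. Up to definitional extension, $\mathsf{EA}_1$ is $I\Delta_0+\mathrm{superexp}$ and $\bigcup_m\mathsf{EA}_m$ is $\mathsf{PRA}$ [3, 20].

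A set of numbers is *inductive* if it contains $0$ and is closed under $s$. We use the following known results.

**(A1)** (Parikh's theorem, see [10].) If $\mathsf{EA}_m$ proves $\forall x\exists y\,A(x,y)$ with $A$ bounded, then for some $c$ it proves $\forall x\,\exists y\le F_m^{(c)}(x)\,A(x,y)$.

**(A2)** [10, 22, 3] $\mathsf{EA}_1$ proves the cut-elimination theorem and Herbrand's theorem. For each $\Sigma_1$-formula $A$ of the language of $\mathsf{PA}^-$, it proves that $A(x)$ holds if and only if $\mathsf{PA}^-$ derives $A(\underline x)$.

**(A3)** (Shortening of cuts [10, Section V.5].) There is a formula $X^\circ(y)$ over $0,s,+,\times$ and a unary predicate $X$ for which Robinson arithmetic proves the following. If $X$ is inductive, then $X^\circ$ is an inductive subset of $X$, is closed under $+$ and $\times$, is closed downwards under $\le$, and satisfies $\mathsf{PA}^-$.

**(A4)** [12] $\mathsf{PA}^-$ is sequential. In particular, there is a definable way to read each number as a set of pairs such that, provably, the empty set is represented and any pair can be adjoined to a represented set.

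**(A5)** [3, 20] For $m\ge1$, $\mathsf{EA}_{m+1}$ proves the consistency of $\mathsf{EA}_m$.

## 3 Evaluation and Arithmetical Interpretation

Let $\mathrm{Pr}_{\mathcal E}$ be the usual arithmetization of link-free provability over $\mathcal E$. We code terms so that "$c$ codes the application of $f$ to the codes $\bar c$" is a bounded formula $\mathrm{App}_f(c,\bar c)$ which implies $c_i<c$.

**Definition 3 (Level).** A link term $g$ has *level $j$* if $\mathsf{EA}_j\vdash\forall x\exists y\,\mathrm{Pr}_{\mathcal E}(g(\underline x)=\underline y)$.

Unfolding the defining equations shows that terms over $0,s,+,\times,F_0,\dots,F_j$ have level $j$. Likewise, every *primitive recursive link term*, that is, a term built from numeric functions defined by ordinary primitive recursion, has some level.

**Proposition 1 (Evaluation).** *If $S(n)$ has a proof schema over $\mathcal E$ whose link terms have level $j$, then $\mathsf{EA}_j\vdash\forall x\,\mathrm{Pr}_{\mathcal E}(S(\underline x))$.*

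*Proof.* Let $A_i(x)$ be $\forall\bar y\,S_i(x,\bar y)$. We prove the claim for each $A_i$, from the last component to the first. Since $n$ is not an eigenvariable, the links of the $i$-th step case can be turned into hypotheses. This gives a fixed link-free proof of
$$\forall x\Big(A_i(x)\wedge\bigwedge_r A_{l_r}(g_r(x))\to A_i(s(x))\Big),\qquad l_r>i.$$
Argue in $\mathsf{EA}_j$. For each $x$, every $g_r(\underline x)$ provably equals a numeral, and $A_{l_r}$ is provable at that numeral. Hence $A_i(\underline x)\to A_i(\underline{x+1})$ has a proof, and by (A1) it has one with code at most $F_j^{(c)}(x)$. The concatenation of the base case with the first $x$ of these proofs has a code elementary in that bound. So bounded induction gives $\forall x\,\mathrm{Pr}_{\mathcal E}(A_i(\underline x))$. $\square$

From now on we fix a finite signature $\Sigma$, a finite set $\mathcal E_0$ of quantifier-free rules over $\Sigma$, and a sequent $S(n)$ over $\Sigma$ whose only free variable is $n$. The rules $\mathcal E_0$ belong to the statement being proved, and we do not count their depth. We abbreviate $\mathrm{Pr}_{\mathcal E_0}(S(\underline x))$ by $\mathrm{Pr}_S(x)$.

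**Definition 4.** $S(n)$ is *admissible* if it is

- *Skolemized*, that is, it has no strong quantifiers; or
- *arithmetical*, that is, the sort $\iota$ is absent and the antecedent contains $\mathsf{PA}^-$.

$S(n)$ is *$(k,j)$-provable* if it has a proof schema over $\mathcal E_0\cup\mathcal E$ with link terms of level $j$, for some theory $\mathcal E$ of depth $k$ over $\Sigma$. It has a *fused proof of depth $k$* if, for some such $\mathcal E$ and some formula $A$, there are link-free proofs of
$$\vdash A(0),\qquad A(n)\vdash A(s(n)),\qquad A(n)\vdash S(n).$$

A fused proof is one induction with a strengthened hypothesis. It gives a schema with a single cyclic component, which is called with the link term $s(n)$. In particular it shows $(k,0)$-provability.

**Theorem 1 (Main Theorem).** *Let $S(n)$ be admissible, let $k\ge1$ and $j\ge0$, and put $m=\max(j,k)$. The following are equivalent.*

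1. *$S(n)$ is $(k,j)$-provable.*
2. *$\mathsf{EA}_m\vdash\forall x\,\mathrm{Pr}_S(x)$.*
3. *$S(n)$ has a fused proof of depth $m$.*
4. *$S(n)$ is $(1,m)$-provable with link terms over $s,F_0,\dots,F_m$.*

*The implication from 1 to 2 does not need admissibility.*

**Example 2.** Let $\widehat f(0)\equiv c$ and $\widehat f(s(x))\equiv f(\widehat f(x))$, and consider
$$P(c),\ \forall y\,(P(y)\to P(f(y)))\vdash P(\widehat f(F_j(n))).$$
As in [4], one proves $P(\widehat f(n))$ in a cyclic component and calls it with the term $F_j(n)$. The evaluation at $\alpha$ then has at least $F_j(\alpha)$ inferences. By Theorem 1 there is also a fused proof, whose evaluation has $O(\alpha)$ inferences.

## 4 Unrolling the Equational Theory

Normalization does not remove defined symbols from a proof, because the stage of a symbol may be an eigenvariable. Moreover, $\mathsf B$ does not make the recursion well founded. We show that a cut-free proof nevertheless needs only finitely many consecutive stages around each stage that it mentions. In this section $\Sigma$ is an arbitrary finite signature.

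### 4.1 Anchors

Suppose numbers $x_1,\dots,x_q$ are presented one after another. For each of them we want to choose an *anchor* a bounded distance below it, at which a recursion can be restarted. Neighbouring numbers must get the same anchor, and earlier choices may not be revised.

**Lemma 1.** *Let $q\ge1$ and $N=2^q$. There are quantifier-free formulas $\sigma_{i,d}(x_1,\dots,x_i)$, for $1\le i\le q$ and $0\le d\le N$, such that $\mathsf B$ proves the following. For each $i$ exactly one $\sigma_{i,d}$ holds. If we write $d_i$ for this $d$ and $a_i$ for $p^{d_i}(x_i)$, then*

1. *$x_i=s^{d_i}(a_i)$, so that $x_i=0$ implies $d_i=0$;*
2. *if $x_l=s^e(x_i)$ with $e\in\{0,1\}$, then $d_l=d_i+e$ and $a_l=a_i$.*

*The formulas and the proofs are elementary functions of $q$, verifiably in $\mathsf{EA}_0$.*

*Proof.* For an integer $e$, let $u\sim_e v$ mean $u=s^e(v)$ if $e\ge0$, and $v=s^{-e}(u)$ otherwise. In $\mathsf B$, injectivity of $s$ shows that $u\sim_e v$ and $u\sim_{e'}w$ imply $v\sim_{e'-e}w$. The axioms for $\prec$ refute $u\sim_e u$ for $e\ne0$.

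Put $x_0=0$, $d_0=0$ and $\delta_i=2^{q-i}$. For $i\ge1$ we define $d_i$ by cases. If $x_i\sim_e x_l$ for some $l<i$ and $|e|\le\delta_i$, take the first such pair $(l,e)$ and put $d_i=d_l+e$. Otherwise put $d_i=\delta_i$. Let $\sigma_{i,d}$ be the disjunction of the cases that give $d_i=d$. We show by induction on $i$:

- (a) $0\le d_i\le\delta_1+\dots+\delta_i$ and $x_i=s^{d_i}(a_i)$;
- (b) $a_i=0$ or $d_i\ge\delta_i$;
- (c) if $l,l'\le i$, $|e|\le\delta_i$ and $x_l\sim_e x_{l'}$, then $d_l=d_{l'}+e$.

This is clear for $i=0$. Suppose the first case applies at $i$, with the pair $(l,e)$. If $a_l=0$, then $d_l+e\ge0$ because $0$ is not a successor. Otherwise $d_l+e\ge\delta_l-\delta_i\ge\delta_i$. Either way $x_i=s^{d_i}(a_l)$, so $a_i=a_l$, and (a) and (b) follow.

For (c), let $x_i\sim_{e'}x_{l'}$ with $l'<i$ and $|e'|\le\delta_i$. Then $x_l\sim_{e'-e}x_{l'}$ and $|e'-e|\le2\delta_i=\delta_{i-1}$. By the induction hypothesis $d_l=d_{l'}+e'-e$, that is, $d_i=d_{l'}+e'$. The other instances of (c) follow by symmetry, by the absence of cycles, or from the induction hypothesis.

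If the second case applies, then $x_i$ differs from $\underline0,\dots,\underline{\delta_i}$. Hence $x_i=s^{\delta_i}(p^{\delta_i}(x_i))$, which gives (a) and (b), and (c) has no new non-trivial instance.

Since $\delta_q=1$ and $\delta_1+\dots+\delta_q<N$, the lemma follows from (a) and (c). For given $q$, the argument is a case distinction over at most $(q+1)^2(2N+1)$ equations, with a short equational derivation in each case. Writing it out is elementary in $q$. $\square$

### 4.2 From Recursive to Explicit Definitions

Let $\mathcal B$ be a block of depth $k+1$, given by $\mathcal D$, $G_i$ and $H_i$ as in Definition 1. For $d\in\mathbb N$ we form $\mathcal D^d$ and $H_i^d$ by replacing the constant $x$ with $s^d(a)$, and each symbol $Z(\bar u)$ of the block, taken without its stage, with a fresh $Z^d(\bar u,a)$. Here $a$ is a new variable. We add the explicit definitions
$$X_i^0(\bar y,a)\equiv G_i(\bar y),\qquad X_i^{d+1}(\bar y,a)\equiv H_i^d(\bar y,a).$$
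The *$d$-th layer* consists of the definitions of the $X_i^d$ followed by $\mathcal D^d$. Adding a side argument does not affect depth. So each layer is a theory of depth $k$ over the preceding ones, and it has as many defined symbols as $\mathcal B$. Let $\mathcal B_N$ consist of the layers $0,\dots,N$. It performs $N$ steps of the recursion starting at $a$.

**Lemma 2 (Locality).** *$\mathsf{EA}_1$ proves the following. Let $U\supseteq\mathsf B$ be a finite set of $\Sigma$-sentences and $\mathcal B$ a block of depth $k+1$ over $\Sigma$. If $U+\mathcal B$ is inconsistent, then so is $U+\mathcal B_N$ for some $N$.*

*Proof.* We replace the function symbols of $\mathcal B$ by predicates for their graphs in the usual way. This does not affect the stages, which in the rules are $0$, $x$ or $s(x)$. Let $\bar R$ be the predicates of the block after this replacement, and write $\bar R_t$ for $\bar R(t,\cdot)$. The block becomes
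$$\theta_0[\bar R_0]\ \wedge\ \forall x\,\theta[x,\bar R_x,\bar R_{s(x)}].$$
Here $\theta_0$ expresses the rules for $X_i(0,\bar y)$. The formula $\theta$ expresses the other rules and says that the graph predicates in $\bar R_x$ are graphs of total functions. Let $\eta[\bar R_x,\bar R_{x'}]$ be the conjunction of the formulas $\forall\bar y\bar y'(\bar y=\bar y'\wedge R(x,\bar y)\to R(x',\bar y'))$. Let $\chi(x,x')$ be
$$(x=0\to\theta_0[\bar R_x])\ \wedge\ (x'=s(x)\to\theta[x,\bar R_x,\bar R_{x'}])\ \wedge\ (x'=x\to\eta[\bar R_x,\bar R_{x'}]).$$

Let $\Gamma$ consist of $U$ and the equality axioms of $\Sigma$. In logic without equality, $\Gamma$ and $\forall x\forall x'\chi$ imply the translated block and the equality axioms of $\bar R$. By (A2) there is a cut-free **LK**-proof $\pi$ of
$$\Gamma,\ \forall x\forall x'\chi\ \vdash .$$
We may assume that its axioms are atomic and that each eigenvariable occurs only above its own inference.

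A *call* is a $\forall{:}l$ inference of $\pi$ which derives $\forall x'\chi(t,x')$ from $\chi(t,t')$. To each sequent of $\pi$ we attach the list $t_1,t_2,\dots$ of the terms of the calls below it, counted from the root. The $i$-th call contributes $t_{2i-1}=t$ and $t_{2i}=t'$. Let $q\ge1$ bound the lengths of these lists, and let $N=2^q$.

Delete from $\pi$ all occurrences of $\forall x\forall x'\chi$ and of the formulas $\forall x'\chi(t,x')$. The proof is cut-free and $\Gamma$ does not contain $\bar R$. So every remaining formula occurrence that contains $\bar R$ is, or is an ancestor of, the auxiliary formula of exactly one call, say the $i$-th on its branch. The stage of each of its $\bar R$-atoms comes from the variable $x$ or $x'$ of $\chi$, and we give the atom the index $2i-1$ or $2i$ accordingly. We replace each atom $R(t_l,\bar u)$ of index $l$ by
$$R^{[l]}(\bar u)\ :=\ \bigvee_{d\le N}\big(\sigma_{l,d}(t_1,\dots,t_l)\wedge R^d(\bar u,p^d(t_l))\big),$$
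where $R^d$ is the corresponding predicate, or graph of a function, in the $d$-th layer.

Every inference other than a call remains correct or becomes a repetition. Indeed, the replacement commutes with the instantiation of bound variables, and two contracted occurrences have the same indices. The terms inserted into the conclusion of an inference come from calls below that inference, so they do not contain its eigenvariable. It remains to repair the axioms and the calls.

An axiom $R(t,\bar u)\vdash R(t,\bar u)$ becomes $R^{[l]}(\bar u)\vdash R^{[l']}(\bar u)$, where $t_l$ and $t_{l'}$ are the same term and lie on the same list. This is derivable from $\mathsf B$ by Lemma 1(2).

At a call, the premise contains the translation of $\chi(t_l,t_{l+1})$ and the conclusion does not. We derive this translation from $\mathsf B+\mathcal B_N$ and cut. Distinguish cases on the values of $d_l$ and $d_{l+1}$, and use Lemma 1.

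- If $t_l=0$, then $d_l=0$, and $\theta_0$ holds by the definitions of the $X_i^0$.
- If $t_{l+1}=s(t_l)$, put $d=d_l$ and $a=a_l$. Then $t_l=s^d(a)$, $d_{l+1}=d+1\le N$ and $a_{l+1}=a$. We need $\theta[s^d(a),\bar R^d(\cdot,a),\bar R^{d+1}(\cdot,a)]$. This holds by $\mathcal D^d$ and the definitions of the $X_i^{d+1}$.
- If $t_{l+1}=t_l$, then both terms have the same layer and the same anchor, and $\eta$ follows from the equality axioms.

We have obtained a refutation of $U+\mathcal B_N$. All steps except cut-elimination are elementary, so the argument is available in $\mathsf{EA}_1$. $\square$

**Theorem 2 (Elimination).** *For all $k,w\in\mathbb N$ there is a $c$ such that $\mathsf{EA}_k$ proves the following. Let $U\supseteq\mathsf B$ be a finite set of $\Sigma$-sentences, and let $\mathcal E$ be a theory of depth $k$ over $\Sigma$ with at most $w$ defined symbols. If $z$ codes $U$, $\mathcal E$ and a refutation of $U+\mathcal E$, then $U$ has a refutation with code at most $F_k^{(c)}(z)$.*

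*Proof.* We use induction on $k$. By (A1) it suffices to prove in $\mathsf{EA}_k$ that some refutation of $U$ exists. There are at most $w$ blocks, and they can be removed from last to first, with the earlier blocks counted as part of $U$. So we may assume that $\mathcal E$ is a single block.

A block of depth 0 is removed by substituting its right-hand side throughout the refutation. Its rule becomes trivial and its equality axioms become derivable. This is elementary.

Now assume the theorem for $k$, and argue in $\mathsf{EA}_{k+1}$. Only a block $\mathcal B$ of depth $k+1$ needs treatment. Lemma 2 gives a refutation of $U+\mathcal B_N$. Let $z'$ code it together with its axioms. We remove the layers $N,N-1,\dots,0$ in turn by the induction hypothesis, which applies with one constant because each layer has depth $k$ and at most $w$ defined symbols. Hence, for a fixed $c'$, the data obtained after $i$ removals have a code at most
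$$F_k^{(c'i)}(z')\ \le\ F_{k+1}(c'i+z').$$
The induction on $i\le N+1$ is therefore bounded, and it ends with a refutation of $U$. $\square$

## 5 Properties of the Calculus

We return to the data $\Sigma$, $\mathcal E_0$ and $S(n)$ of Section 3, and fix $k\ge1$, $j\ge0$ and $m=\max(j,k)$.

### 5.1 The Reach of Definitions and Links

Let $\mathcal E_\infty$ be an infinite sequence of blocks of depth at most $k$, starting from $\Sigma$. We choose it so that it defines $+$, $\times$ and all $F_i$ under fresh names, and so that every block of depth at most $k$ over a finite initial part occurs later under fresh names. This is possible because there are only countably many such blocks. In Sections 5.1 and 5.2, the symbols $+,\times,F_i,\le$ refer to these definitions and not to symbols of $\Sigma$.

Let $T$ be the set of formulas $A(x)$ such that $\vdash A(n)$ has a proof schema over $\mathcal E_0$ and a finite initial part of $\mathcal E_\infty$, with link terms over $s,F_0,\dots,F_j$. We say that $A(x)$ *follows from $T$* if $\mathsf B+\mathcal E_0+\mathcal E_\infty$ proves
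$$\forall x\,\big(A_1(g_1(x))\wedge\dots\wedge A_r(g_r(x))\to A(x)\big)$$
for some $A_i\in T$ and some terms $g_i$ over $s,F_0,\dots,F_j$.

**Lemma 3.**

1. *If $A(0)$ has a link-free proof and $A(x)\to A(s(x))$ follows from $T$, then $A\in T$.*
2. *If $A$ follows from $T$, then $A\in T$.*

*Proof.* For 1, concatenate the schemata for the $A_i$ and put a component for $A$ in front. For 2, the formula $A(s(x))$ follows from $T$ with the terms $g_i(s(x))$. Each $g_i(0)$ evaluates to a numeral, so $A(0)$ has a link-free proof by Proposition 1. Now apply 1. $\square$

For a formula $A(x,\bar y)$, let $A^*(x)$ be
$$\forall\bar y\,\big(A(0,\bar y)\wedge\forall z\,(A(z,\bar y)\to A(s(z),\bar y))\to A(x,\bar y)\big).$$
This formula is inductive by logic alone (cf. [11]), so $A^*\in T$.

Let $M$ be a model of $\mathsf B+\mathcal E_0+\mathcal E_\infty$. Its numbers satisfy Robinson arithmetic. Let $K$ be the set of numbers of $M$ that satisfy every $A^*$. Equivalently, $K$ is the intersection of all inductive sets definable in $M$ with parameters. The next lemma will show that definitions of depth $i$ close $K$ under $F_i$.

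**Lemma 4.** *For each $i$ there is a theory $\mathcal D_i$ of depth $i$ over $0,s,+,\times,F_0,\dots,F_i$ and a unary predicate $X$, which defines a unary predicate $Y$ with the following property. In every model of $\mathsf B$, the equations for these functions, and $\mathcal D_i$: if $X$ is inductive, then $Y$ is inductive and $F_i$ maps $Y$ into $X$.*

*Proof.* For $i=0$ let $Y(y)\equiv X^\circ(F_0(y))$. This is inductive because $X^\circ$ contains $1$ and is closed under addition.

Given $\mathcal D_i$, rename its $X$ to $W$. Form the block of depth $i+1$ with body $\mathcal D_i$ and
$$W(0,y)\equiv X(y),\qquad W(s(x),y)\equiv Y(x,y).$$
Write $W_x$ for $W(x,\cdot)$. At every stage $x$ the symbols of the block satisfy $\mathcal D_i$. So whenever $W_x$ is inductive, $W_{s(x)}$ is inductive and $F_i$ maps $W_{s(x)}$ into $W_x$. We complete $\mathcal D_{i+1}$ by explicitly defining $Y'(x)$ as the conjunction of

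- (a) $W_x$ is inductive;
- (b) $0+x=x$ and $\forall z\,(s(z)+x=s(z+x))$;
- (c) $\forall z\,(F_{i+1}(z)\in W_x\to F_{i+1}(z+x)\in X)$.

Let $X$ be inductive. Then $Y'(0)$ holds, and (a) and (b) pass from $x$ to $s(x)$. For (c), suppose $Y'(x)$ and $F_{i+1}(z)\in W_{s(x)}$. Then $F_{i+1}(s(z))=F_i(F_{i+1}(z))\in W_x$. Hence $F_{i+1}(s(z)+x)\in X$, and $s(z)+x=z+s(x)$ by (b). Thus $Y'$ is inductive.

Finally, if $Y'(x)$ holds, then $F_{i+1}(0)=1\in W_x$, so $F_{i+1}(x)=F_{i+1}(0+x)\in X$. $\square$

**Lemma 5.** *$K$ is closed downwards under $\le$ and is a model of $\mathsf{EA}_k$. Moreover, $M$ satisfies induction up to each $b\in K$: if a definable set $X$ contains $0$, and contains $s(x)$ whenever $x\in X$ and $x<b$, then $b\in X$.*

*Proof.* By (A3), $K$ is the intersection of the sets $X^\circ$ for definable inductive $X$. It is therefore closed downwards and under $s,+,\times$, and it satisfies $\mathsf{PA}^-$.

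Let $X$ and $b$ be as in the statement. If $s(x)\le b$, then $s(x)\in K$. Its predecessor in $K$ is $x$ by injectivity, so $x<b$. Hence the set $\{x: x\le b\to x\in X\}$ is inductive. It contains $b$, and so $b\in X$.

Let $i\le k$ and $b\in K$. For each $A$, the sequence $\mathcal E_\infty$ contains a copy of $\mathcal D_i$ with $A^*$ in place of $X$. Its predicate $Y$ is inductive, so it holds of $b$, and therefore $A^*(F_i(b))$ holds. Thus $K$ is closed under $F_0,\dots,F_k$. Bounded formulas with parameters in $K$ now have the same meaning in $K$ and in $M$. Induction up to $b$ then gives bounded induction in $K$. $\square$

Links supply the remaining closure. It would not be enough to know that $F_j(a)\in K$, because outside $K$ the functions $F_i$ need not be monotone.

**Lemma 6.** *If a number $a$ of $M$ satisfies all formulas of $T$, then $a$ lies in an initial segment $I$ of $K$ which is a model of $\mathsf{EA}_m$.*

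*Proof.* We have $a\in K$, so for $j\le k$ we take $I=K$. Let $j>k$. Apply (A3) to the set of all numbers, and call the result $J$. Let $C_i(x)$ be
$$x\in J\ \wedge\ F_i(x)\in J\ \wedge\ x<F_i(x)\ \wedge\ \forall z\le x\,\bigwedge_{l\le i}F_l(z)\le F_i(x).$$
We claim that $C_i\in T$ for $i\le j$. Each $C_i(0)$ is provable, and $C_0$ is inductive because $J$ satisfies $\mathsf{PA}^-$. By Lemma 3(1) it remains to prove
$$C_{i+1}(x)\wedge C_i(F_{i+1}(x))\to C_{i+1}(s(x)).$$
Put $y=F_{i+1}(x)$ and $y'=F_i(y)=F_{i+1}(s(x))$. The hypotheses give $y'\in J$ and $s(x)\le y<y'$. Let $z\le s(x)$. For $l\le i$ we have $F_l(z)\le y'$ by $C_i(y)$. For $l=i+1$, either $z=s(x)$, or $z\le x$ and $F_{i+1}(z)\le y<y'$. This proves the claim.

By Lemma 3(2), each $b_c=F_j^{(c)}(a)$ lies in $K$ and satisfies $C_j$. Let $I$ be the set of all $z$ with $z\le b_c$ for some $c$. By $C_j(b_c)$, the functions $F_0,\dots,F_j$ map $[0,b_c]$ into $[0,b_{c+1}]$. The set $I$ is also closed under $s,+,\times$, since in $K$ these are bounded by $F_0^{(2)}$ of the largest argument. Bounded induction holds as in Lemma 5. $\square$

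### 5.2 Soundness & Completeness

The next lemma says that a proof coded in such a segment, even one of nonstandard length, has a conclusion that is true in all of $M$.

**Lemma 7 (Reflection).** *Let $S(n)$ be admissible, let $I\models\mathsf{EA}_1$ be an initial segment of $K$, and let $a\in I$. If $I\models\mathrm{Pr}_S(a)$, then $M\models S(a)$.*

*Proof.* Suppose that $S(a)$ fails in $M$. Let $\varphi(x)$ be a prenex form of the conjunction of $\mathsf B$, $\mathcal E_0$, the equality axioms of $\Sigma$, and $\neg S(x)$. Then $M\models\varphi(a)$. Let $\forall\bar z\,\psi(x,\bar z)$ be the Skolem form of $\varphi$ in which each Skolem symbol takes $x$ and all preceding variables of the prefix as arguments. If $S(n)$ is Skolemized, we choose $\varphi$ universal, so that no new symbols arise.

By (A2), $I$ contains a list $L$ of closed instances $\psi(\underline a,\bar t)$ which no truth assignment coded in $I$ satisfies. Choose $b\in I$ above the codes of $\underline a$ and of all terms and atoms involved in forming these instances. Below $b$, the syntactic notions of $I$ are given by bounded formulas, so they are definable in $M$.

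We construct a map $v$, definable in $M$, from the closed terms below $b$ to $M$ such that:

- $v(f(\bar t))=f^M(v(\bar t))$ for $f\in\Sigma$;
- if $h$ is the Skolem symbol of the subformula $\exists u\,\rho(\bar z,u)$ of $\varphi$, and $M\models\exists u\,\rho(v(\bar t),u)$, then $v(h(\bar t))$ is such a $u$.

*The Skolemized case.* For the sorts $\tau$, the sequence $\mathcal E_\infty$ contains the following block of depth 1:
$$V_\tau(0,c,y)\equiv y\ne y,$$
$$V_\tau(s(x),c,y)\equiv\bigvee_f\exists\bar c\,\bar y\,\Big(\mathrm{App}_f(c,\bar c)\wedge\bigwedge_iV_{\tau_i}(x,c_i,y_i)\wedge y=f(\bar y)\Big).$$
Here $f$ ranges over the symbols of $\Sigma$ of type $\bar\tau\to\tau$. We claim that for $x\le b$ and every closed term $c<x$ of sort $\tau$, exactly one $y$ satisfies $V_\tau(x,c,y)$, and $V_\tau(s(x),c,\cdot)$ agrees with $V_\tau(x,c,\cdot)$. The claim passes from $x$ to $s(x)$, because the arguments of a term below $s(x)$ lie below $x$. So it holds by induction up to $b$. Let $v(c)$ be the $y$ with $V_\tau(b,c,y)$.

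*The arithmetical case.* Since $S(a)$ fails, its antecedent holds, so $M$ satisfies $\mathsf{PA}^-$ for the symbols of $\Sigma$. We claim that for $x\le b$ some element of $M$ represents, in the sense of (A4), a map on the closed terms below $x$ with the two required properties. This is a single formula in $x$, because there are finitely many symbols. If $x$ is a closed term, its arguments already have values, so we can choose a suitable value for $x$ and adjoin the pair. Induction up to $b$ gives $v$.

In both cases, induction up to $a$ shows $v(\underline a)=a$. Call an atom $P(\bar t)$ true if $P^M(v(\bar t))$ holds. Go through the prefix of $\varphi(a)$ from left to right, assigning to each variable the $v$-value of its term in a given instance from $L$. The remaining formula stays true in $M$ at each step. Hence every instance in $L$ is true.

The set of true atoms below $b$ is definable in $M$. By induction on $x$ up to $b$, its part below $x$ is coded by the binary digits of a number below $F_0(x)$. It is therefore coded in $I$. Since $\psi$ is a standard formula, this assignment satisfies $L$ in the sense of $I$, a contradiction. $\square$

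*Proof of Theorem 1.* Assume 1, with definitions $\mathcal E$. By Proposition 1, $\mathsf{EA}_m$ proves that for every $x$ the theory $\mathsf B+\mathcal E_0+\neg S(\underline x)+\mathcal E$ is inconsistent. Theorem 2, with $U=\mathsf B+\mathcal E_0+\neg S(\underline x)$, removes $\mathcal E$. This gives 2 without using admissibility. Statements 3 and 4 imply $(m,0)$-provability and $(1,m)$-provability respectively, so they also imply 2.

Assume 2. By Lemmas 6 and 7, $S(a)$ holds whenever $M\models\mathsf B+\mathcal E_0+\mathcal E_\infty$ and $a$ satisfies $T$. By compactness, $S(x)$ follows from $T$, and Lemma 3(2) gives 1. The same argument for the pair $(1,m)$ gives 4.

For 3, take $\mathcal E_\infty$ of depth $m$. By Lemma 5, and Lemma 7 with $I=K$, the sequent $S(a)$ holds whenever $a$ satisfies all formulas $A^*$. By compactness, finitely many of them and a finite part of $\mathcal E_\infty$ suffice. Their conjunction is inductive and implies $S(x)$, which is a fused proof of depth $m$. $\square$

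### 5.3 Arithmetic, Fusion and Parameters

We can now name the fragment of Peano arithmetic that proof schemata capture. For a formula $A(x)$ of the language of $\mathsf{PA}^-$, let $S_A(n)$ be the sequent with antecedent $\mathsf{PA}^-$ and succedent $A(n)$, where $\mathcal E_0=\emptyset$.

**Corollary 1.** *Let $k\ge1$ and $m=\max(j,k)$. For a $\Sigma_1$-formula $A$, the sequent $S_A(n)$ is $(k,j)$-provable if and only if $\mathsf{EA}_m\vdash\forall x\,A(x)$. For each $m\ge1$ there is a bounded $A$ such that $S_A(n)$ is $(1,m+1)$-provable but not $(m,m)$-provable.*

*Proof.* The axioms $\mathsf B$ hold in a definitional extension of $\mathsf{PA}^-$. So by (A2), $\mathsf{EA}_1$ proves that $\mathrm{Pr}_{S_A}(x)$ is equivalent to $A(x)$, and Theorem 1 applies. For the second claim, let $\forall x\,A(x)$ express the consistency of $\mathsf{EA}_m$, and use (A5) and Gödel's second incompleteness theorem. $\square$

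In particular, the functions whose $\Sigma_1$ totality statements are $(k,j)$-provable form the $(m+3)$-rd Grzegorczyk class. Ackermann's function is never among them, although Example 1 defines it.

**Corollary 2 (Strength and Fusion).** *Let $S(n)$ be admissible, and consider schemata with primitive recursive definitions.*

1. *$S(n)$ has such a schema with linear link terms if and only if $I\Delta_0+\mathrm{superexp}$ proves $\forall x\,\mathrm{Pr}_S(x)$. Link terms over $+,\times,F_0,F_1$ add nothing.*
2. *$S(n)$ has such a schema with primitive recursive link terms if and only if $\mathsf{PRA}$ proves $\forall x\,\mathrm{Pr}_S(x)$. This holds if and only if $S(n)$ has a fused proof of some finite depth.*
3. *If $S(n)$ has such a schema with link terms of level $j\ge1$, it has a fused proof of depth $j$. For each $j\ge2$, some arithmetical sequent with such a schema has no fused proof of depth $j-1$.*

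*Proof.* Item 1 is Theorem 1 with $m=1$, since a fused proof uses only the link term $s(n)$. Item 2 follows by taking the union over $m$. Item 3 follows from Theorem 1 and Corollary 1. $\square$

Gentzen's fusion [9] works in Peano arithmetic without new definitions, because the resulting invariant $A$ may be used in the form $\forall x\,A(x)$. In a fused schema only $A(n)$ is available. Item 3 measures the cost of this difference.

A *multi-parameter schema* may have further parameters $\bar n$, none of which is an eigenvariable. Links to later components may occur in both the base case and the step case, and may substitute primitive recursive terms in the parameters for all parameters. A link from a step case to its own component passes from $s(n)$ to $n$ and may substitute such terms for $\bar n$.

**Corollary 3 (One Parameter Suffices).** *If an admissible sequent $S(n)$ has a multi-parameter schema with definitions of any finite depth, then it has a one-parameter schema with primitive recursive definitions and link terms.*

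*Proof.* Follow the proof of Proposition 1 with the statement "for all values of $\bar n$, the instance of the $i$-th component at $x$ is provable". This is a $\Pi_2$-formula in $x$. Its base case and step are provable in $\mathsf{PRA}$ from the corresponding statements for the later components. The $\Pi_2$-induction rule adds no $\Pi_2$-theorems to $\mathsf{PRA}$ [18, 3], so $\mathsf{PRA}$ proves the statement for all $x$. Theorem 2 removes the definitions, and Corollary 2(2) applies. $\square$

Finally, the bound of Theorem 2 has the right level.

**Corollary 4.** *For each $k\ge2$ there is a theory $\mathcal E$ of depth $k$ for which the bound in Theorem 2 cannot be replaced by any $F_{k-1}^{(c)}$.*

*Proof.* Let $A(x)$ be a $\Sigma_1$-formula stating that $F_k(x)$ exists, all of whose witnesses are at least $F_k(x)$. By Corollary 1 and Theorem 1, $S_A(n)$ has a fused proof over some $\mathcal E$ of depth $k$. Its instance at $\alpha$ has a proof over $\mathcal E$ with code elementary in $\alpha$. By (A2) and (A1), a proof of that instance without $\mathcal E$ and with code $z$ yields a witness at most $F_1^{(e)}(z)$, for a fixed $e$. A bound $F_{k-1}^{(c)}$ would therefore bound $F_k$ by a fixed iterate of $F_{k-1}$, which is impossible. $\square$

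## 6 Conclusion

For Skolemized and arithmetical sequents, and in the presence of equality and numeric quantifiers, provability by a proof schema depends only on how much arithmetic is needed to see that all instances are provable. One more level of growth in the links has the same effect as one more nesting in the definitions. This also bears on the use of schemata for storing proofs, suggested in [4]. If $\mathsf{PRA}$ verifies that all instances of such a sequent are provable, then over one fixed equational theory the instance at $\alpha$ has a proof with $O(\alpha)$ inferences.

Our completeness proof uses arithmetization and cuts of high quantifier complexity, and it gives no useful bound on the size of a fused proof. It would be of interest to find a direct fusion procedure and its complexity. We also leave open the exact strength of linear links when the numeric sort has neither quantifiers nor equality, and the strength of definitions whose nesting depth is itself given by a recursion.
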